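# HEAT: How Many Clients Must Attack in Federated Adversarial Training? Near-Minimax Rates for Convex Losses and Finite Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial Training (AT) is too expensive for many devices in Federated Learning (FL), and experiments show a loss of robustness when only a few clients perform it. We determine how many are needed for convex 1-Lipschitz losses on the unit ball of $\mathbb R^P$. Suppose that each of $N$ i.i.d. clients can run an exact attack with probability $m/N$, independently of its data, and otherwise performs standard training. If the best robust risk exceeds the best natural risk by at most $b\le1$, then the minimax excess robust risk with black-box access to the loss is, up to a factor $O(\log N)$,

$$\frac1{\sqrt N}+\min\left\{\frac1{\sqrt m},\ \sqrt{\frac{b\sqrt P}{m}}+\frac{\sqrt P}{m}\right\}.$$

Thus about $\min\{N,\ b\sqrt P\,N+\sqrt{PN}\}$ attackers are necessary and sufficient to match the rate of full AT. The upper bound is attained by Hinged Exponential-weights Adversarial Training (HEAT), which contacts each client once and uses polynomial server time. The result extends to several tiers of heuristic attacks, to large models with small effective dimension, and to a bounded correlation between resources and data. For finite classes of arbitrary networks with bounded loss, we prove an analogous law using exhaustive search.

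## 1 Introduction

Federated Learning (FL) trains a shared model on data that remain on edge devices [15]. To make this model withstand small input perturbations, the devices can perform Adversarial Training (AT) [13, 24]. However, a strong attack costs many gradient computations per example, and often only a minority of the devices can afford it.

Tang et al. [20] measured what happens when the majority performs standard training (ST) instead. With 20% AT clients, adversarial accuracy on CIFAR-10 fell from 28.66% to 19.24%. They concluded that the weak clients must also attack, and designed FADE to make this affordable. Their experiment concerns one aggregation rule, so it leaves the underlying question open: *under the best possible protocol, how many clients must attack, and what are the others worth?*

Existing tools do not answer this question. Averaging all updates optimizes the wrong objective, and discarding the weak clients wastes their data. Control variates and multilevel gradient methods [4, 10] help when cheap and expensive gradients are related by a similarity or variance bound. A cheap attack offers no such bound. It can fail completely on some models, and two attacks with almost equal losses can have very different gradients.

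In this paper, we use a different property: *an attack can only underestimate the robust loss*. As a result, a cheap attack is summarized by one number, its gap. This is the difference between the optimal robust risk and the optimal risk under that attack. Our main contributions are:

1. We propose **H**inged **E**xponential-weights **A**dversarial **T**raining (HEAT) for convex Lipschitz losses. It needs no smoothness and no guarantee on the accuracy of the cheap attacks at the models it visits. Its rate depends on $\sqrt P$ where a covering argument gives $P$ (Theorem 3).

2. We prove a lower bound for all black-box protocols (Theorem 4). It matches Theorem 3 up to $O(\log N)$ for a fixed number of tiers and a bounded correlation between resources and data. In high dimension it confirms, in the worst case, the premise of FADE.

3. We give matching bounds, in the same regime, for finite classes of arbitrary networks with bounded loss (Theorem 5). Here the upper bound is statistical only.

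**Table 1:** Excess robust risk with $m$ exact attackers among $N$ clients and gap $b$, when resources are independent of data. Logarithms are omitted.

| Training scheme | Excess robust risk |
|---|---|
| Averaging ST and AT losses (Section 4.2) | can be $\min\{1,(N/m-1)b\}$, even with unlimited data |
| SGD on the attackers alone | $1/\sqrt m$ |
| Search over a net (Theorem 5, bounded loss) | $\sqrt{P/N}+\sqrt{bP/m}+P/m$ |
| **HEAT, and the lower bound** | $1/\sqrt N+\min\{1/\sqrt m,\ \sqrt{b\sqrt P/m}+\sqrt P/m\}$ |

## 2 Preliminary

**Adversarial Training** Let $\mathcal W$ be the Euclidean unit ball of $\mathbb R^P$. A client with private data $z$ has loss $l(w,\delta;z)$ at the model $w\in\mathcal W$ and the perturbation $\delta\in\mathcal U$. The robust loss and the robust risk are

$$f(w;z)=\sup_{\delta\in\mathcal U}l(w,\delta;z),\qquad F(w)=\mathbb E f(w;z).$$

We write $F^*=F(w^*)=\min_{\mathcal W}F$. All losses are assumed measurable and integrable.

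**Assumption 1** (Convexity)**.** *Each $l(\cdot,\delta;z)$ is convex on $\mathcal W$, and a client can compute a subgradient of norm at most 1.*

Nothing is assumed about the dependence on $\delta$. An *attack* is any randomized procedure that maps $(w,z)$ to perturbations $\delta_0,\dots,\delta_J$, where $J\ge1$. For example, these could be no perturbation, a one-step attack, and a long PGD run. Since the attack can keep its best perturbation so far, we require

$$l_0\le l_1\le\dots\le l_J,\qquad l_j=l(w,\delta_j;z). \tag{1}$$

Let $g_j$ be the subgradient of $l(\cdot,\delta_j;z)$ at $w$, and let $F_j(w)=\mathbb E\,l_j$. The function $F_j$ need not be convex or continuous. The last stage is *exact* if $F_J=F$.

**Assumption 2** (Gaps)**.** *For some $b_0\ge\dots\ge b_{J-1}\ge0$, we have $F^*-\inf_{\mathcal W}F_j\le b_j$ for all $j<J$.*

This compares only optimal values. At an individual model, $F(w)-F_j(w)$ can be much larger than $b_j$.

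**Federated Learning** There are $N\ge3$ clients with i.i.d. pairs $(z,C)$. Here $z$ can be a whole local dataset, so label skew is allowed. A client of *tier* $C\in\{0,\dots,J\}$ can run stages $0,\dots,C$ of the attack. The randomness of the attack is independent of $C$ given $(w,z)$.

**Assumption 3** (Resources)**.** *There are known numbers $1=p_0\ge\dots\ge p_J\ge1/N$ and some $\Gamma\ge1$ such that $\theta_j(z)=\Pr[C\ge j\mid z]/p_j$ satisfies*

$$1=\theta_0(z)\ge\theta_1(z)\ge\dots\ge\theta_J(z)\ge1/\Gamma.$$

We put $N_j=p_jN$. If $\Gamma=1$, resources are independent of data, and $N_j$ is the expected number of clients that can run stage $j$. If $\Gamma>1$, the strong clients may be an unrepresentative sample. The functions $\theta_j$ are unknown.

## 3 Hinged Exponential-Weights Adversarial Training (HEAT)

We describe the algorithm in Section 3.1. Section 3.2 shows how a hinge cancels the variance caused by scarce attackers, and Section 3.3 bounds the distortion of the objective. Section 3.4 gives the convergence rate.

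### 3.1 Hinged Exponential Weights

The natural estimator adds the corrections $(g_j-g_{j-1})/p_j$ to the cheap gradient $g_0$. A correction can have norm $2/p_j$ however small the gap is, so the usual analysis of SGD gains nothing from it. HEAT uses each correction twice: once as a linear loss, and once in a small convex hinge.

The algorithm takes a target rate $r\ge N^{-1/2}$ and an integer $1\le D\le P$, whose default value is $P$. Call tier $j$ *scarce* if $N_j<r^{-2}$. Tier 0 is never scarce. Set

$$\eta=\frac{D}{352(J+1)^2rN},\qquad \alpha_j=\frac{\sqrt D}{(J+1)rN_j}\,\mathbf 1[j\text{ is scarce}],\qquad c_j=1+\sum_{i=j}^J\alpha_i. \tag{2}$$

**Algorithm 1** HEAT

Initialize $\mu_1=\mathcal N(0,I/D)$ on $\mathbb R^P$. For $t=1,\dots,N$:

1. The server estimates the mean $\bar u_t$ of $\mu_t$ by a point $v_t$ with $\mathbb E\|v_t-\bar u_t\|\le1/N$.
2. If $\|v_t\|\le1$, it sets $w_t=v_t$ and $o_t=0$. Otherwise it sets $w_t=o_t=v_t/\|v_t\|$.
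3. Client $t$ attacks $w_t$ up to its tier $C_t$ and uploads $g_0,\dots,g_{C_t}$.
4. With $\xi_0=g_0+o_t$ and $\xi_j=g_j-g_{j-1}$ for $j\ge1$, the server sets $\mu_{t+1}\propto\mu_te^{-\eta h_t}$, where

$$h_t(u)=\sum_{j=0}^{C_t}\frac1{p_j}\Big[c_j\langle\xi_j,u-v_t\rangle+\alpha_j\big(\langle\xi_j,v_t-u\rangle\big)_+\Big]. \tag{3}$$

Output an iterate $\hat w$ chosen uniformly from $w_1,\dots,w_N$.

Each $h_t$ is convex, so $\mu_t$ remains log-concave. Step 1 can therefore be carried out by sampling in time polynomial in $P,N,J$ (Appendix B).

### 3.2 Cancelling the Variance of Scarce Attackers

A linear loss in exponential weights incurs a penalty proportional to its variance under $\mu_t$. The next theorem, proved in Appendix A.1, shows that a small hinge removes this penalty.

**Theorem 1.** *Let $X$ be a log-concave real random variable with mean 0 and standard deviation $\sigma$. If $\lambda>0$ and $44\lambda\sigma\le\kappa\le1$, then*

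$$\mathbb E\exp\big(-\lambda\,[X+\kappa(-X)_+]\big)\le1.$$

**Remark 1.** The Gaussian factor in $\mu_t$ keeps the standard deviation of $\langle\xi_j,u\rangle$ at most $2/\sqrt D$. The hinge can thus be $\sqrt D$ times smaller than the diameter of $\mathcal W$ would suggest. Locating $w^*$ costs about $D\log N$ in relative entropy. Together these give the dependence on $\sqrt D$.

### 3.3 Controlling Objective Inconsistency

The hinges change the objective, and the corrections are biased when $\Gamma>1$. Both effects are controlled by the gaps. The proof is in Appendix A.2.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $\sum_j\alpha_j\le1$. Let $\mathbb E_t$ denote expectation over client $t$ and its attack, given $v_t$ and the past. Then*

$$F_J(w_t)-F^*\le-\Gamma\,\mathbb E_th_t(w^*)+2(\Gamma-1)b_0+\sum_{j=1}^J\alpha_jb_{j-1}.$$

**Remark 2.** Every stage of the attack supplies a tangent plane below the robust loss. Adding a hinge to one such plane produces the maximum of two of them, up to the choice of offsets. This is why we never need the two gradients to be close.

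### 3.4 Convergence Analysis

For large models, we let $D$ count the directions in which a stronger attack changes the gradient.

**Assumption 4** (Effective dimension)**.** *There is a subspace $V$ of dimension at most $D$ such that $\mathbb E\,\mathrm{dist}(g_j-g_{j-1},V)\le\tau$ for all $w\in\mathcal W$ and $j\ge1$.*

This always holds with $D=P$ and $\tau=0$. Define

$$\rho_0=1,\qquad\rho_j=\min\Big\{1,\ b_{j-1}\sqrt D+\tau+\frac D{N_j}\Big\}\ \ (j\ge1),\qquad R=\max_{0\le j\le J}\sqrt{\frac{\rho_j}{N_j}}. \tag{4}$$

**Theorem 3.** *Under Assumptions 1–4, HEAT with any target $r\ge R$ satisfies*

$$\mathbb EF_J(\hat w)-F^*\le2(\Gamma-1)b_0+720\,\Gamma(J+1)^2\,r\log N.$$

*If the last stage is exact, the left side is the expected excess robust risk.*

The proof is in Appendix B.

**Remark 3.** Given $r$ and $D$, the algorithm does not need to know the gaps, $\Gamma$, $\tau$ or $V$. If the last stage is heuristic, the theorem compares the risk under that attack with the optimal true robust risk, as in Gao et al. [7].

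## 4 Optimality Results

### 4.1 A Matching Lower Bound

A *black-box protocol* may ask each client to run the stages allowed by its tier at any number of models. It may then learn the whole function $l(\cdot,\delta;z)$ for every perturbation $\delta$ found. It sees the tiers and has unlimited communication and server computation, but has no other access to the data.

**Theorem 4.** *Fix any parameters as in Assumptions 2–4 with $b_0\le1$, $\tau\le1$ and $P\ge\max\{D,\tau N\}$. For every black-box protocol, there is an instance satisfying Assumptions 1–4, with an exact last stage and an $\ell_\infty$ ball as $\mathcal U$, on which*

$$\mathbb EF(\hat w)-F^*\ge\max\Big\{\frac R{64},\ \frac13\min\{1,(\Gamma-1)b_0\}\Big\}.$$

The proof is in Appendix C.1. For fixed $J$ and bounded $\Gamma$, the minimax excess robust risk is therefore $R+(\Gamma-1)b_0$, up to a factor $O(\log N)$.

**Remark 4.** The lower bound does not come from a poor choice of cheap attack. Suppose that the clients may also make $Q$ arbitrary value and gradient queries in $(w,\delta)$ in total. If $\mathcal U$ has dimension $d$, the bound decreases by at most $Q\,2^{2-d}$.

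### 4.2 The Number of Attackers

We now return to the question of Tang et al. [20].

**Corollary 1.** *In the setting of Theorem 4, let $J=\Gamma=1$, $m=N_1$, $b=b_0$, and*

$$m^*=\min\big\{N,\ (b\sqrt D+\tau)N+\sqrt{DN}\big\}.$$

*If $m\ge m^*$, then HEAT with $r=\sqrt{2/N}$ has excess robust risk $O(\log N/\sqrt N)$. If $m\le m^*/K$ for some $K\ge1$, then every black-box protocol has worst-case excess robust risk $\Omega(\sqrt{K/N})$.*

Indeed, substitution in Eq. 4 gives $R\le\sqrt{2/N}$ in the first case and $R\ge\frac12\sqrt{K/N}$ in the second.

When $b=\tau=0$, about $\sqrt{DN}$ attackers suffice. When $b\sqrt D\ge1$ or $D\ge m$, the minimax rate is $1/\sqrt m$ however many ST clients join. A cheap attack with a smaller gap can bring the weak clients back into the useful regime, provided that $D<m$.

Plain averaging can fail even when HEAT succeeds. Let $p=m/N$ and $s=(1+w_1)/2$. Take the clean loss $bs$ and the attacked loss $b+A(1-s)$, where $0<A<\min\{1,(1/p-1)b\}$. The gap is $b$. The mixture $(1-p)F_0+pF$ is minimized at $s=0$, where the excess robust risk is $A$.

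### 4.3 Arbitrary Networks

Now replace $\mathcal W$ by a finite class $\mathcal H$, such as all networks with a given architecture and weight precision. Each client runs its own stages on every $h\in\mathcal H$. The server returns a model $\hat h$ minimizing the average of

$$Z(h)=l_0+\sum_{j=1}^{C}\frac{l_j-l_{j-1}}{p_j}.$$

**Theorem 5.** *Suppose that the loss lies in $[0,1]$ and Assumptions 2–3 hold on $\mathcal H$. Put $U=1/N+\sum_{j=1}^Jb_{j-1}/N_j$ and $T=\log(2|\mathcal H|/\gamma)$. With probability at least $1-\gamma$,*

$$F_J(\hat h)-F^*\le2(\Gamma-1)b_0+12\Gamma\sqrt{TU}+12\Gamma^2T/N_J.$$

*Conversely, let $b_0\le1$ and let $1\le n\le N_J$ be an integer. Over such instances with $|\mathcal H|=2^n$ and an exact last stage, every black-box protocol has worst-case expected excess robust risk*

$$\Omega\Big(\min\{1,(\Gamma-1)b_0\}+\sqrt{nU/(J+1)}+n/N_J\Big).$$

The proof is in Appendix C.2. Its upper bound uses the standard Bernstein argument.

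## 5 Related Works

**Federated Adversarial Training** Zizzo et al. [24] studied AT in FL. Hong et al. [9] transfer robustness from strong to weak clients through batch-normalization statistics. FADE [20] and FedProphet [21] let weak clients attack individual modules. Both bound a gradient difference using smoothness and small variation of the losses, which prompted our use of loss values to control corrections. To our knowledge, no minimax rate was known for the number of attacking clients.

**Learning with Cheap Surrogates** Correcting many cheap evaluations with a few expensive ones is the idea behind multilevel Monte Carlo [8] and prediction-powered inference [1]. It has been developed for optimization [4, 10, 18], and learning from weak and strong labelers is related [23]. Our linear corrections come from this literature. Multilevel analyses assume that the levels become accurate throughout the domain, whereas we compare only optimal values. Marsden et al. [14] obtain dimension-dependent rates when gradient noise is small in every direction, which we do not assume. Assumption 3 is a tiered form of bounded selection bias [2].

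**Exponential Weights** Playing the mean of exponential weights on linearized losses is standard, and Paes Leme et al. [16] use centroids of log-concave densities to tolerate corrupted feedback. The vector $o_t$ follows the constraint reduction of Cutkosky and Orabona [5]. Small-loss bounds are classical for smooth losses [19]. Without smoothness, the closest argument we know is that of Sakaue et al. [17] for inverse linear optimization. They combine MetaGrad [6] with a one-sided bound on instantaneous regret, and their bound involves $P$ where ours involves $\sqrt P$.

## 6 Conclusions

We determined, up to a logarithmic factor, how many clients must attack in convex federated adversarial training with a fixed number of tiers and bounded selection bias. The value of a weak client is governed by the gap of its attack times the square root of the effective dimension.

The results are theoretical. HEAT uses $N$ sequential rounds and a log-concave sampler, and we have not optimized its constants. It reduces the need for attacks but does not address client memory. Our guarantee for nonconvex networks is not computationally efficient.

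## A Proofs of the Two Inequalities

We use two standard facts.

**(F1)** If $\mu\propto\exp(-D\|u\|^2/2-\Phi(u))$ with $\Phi$ convex, then $\mathrm{Var}_\mu\langle a,u\rangle\le\|a\|^2/D$ for every $a$ [3]. Exponential tilts of $\mu$ have the same form. Integrating the variance bound twice gives

$$\log\mathbb E_\mu e^{\langle a,u-\mathbb E_\mu u\rangle}\le\frac{\|a\|^2}{2D}.$$

**(F2)** Linear images of log-concave distributions are log-concave. A centered log-concave variable $X$ with standard deviation $\sigma>0$ has density at most $1/\sigma$, and $\Pr[|X|>s\sigma]\le e^{1-s}$ for all $s\ge0$ [12, Section 5].

### A.1 Proof of Theorem 1

*Proof.* The case $\sigma=0$ is trivial. Otherwise, (F2) gives

$$\mathbb E|X|\ge\int_0^{\sigma/2}\Big(1-\frac{2s}\sigma\Big)ds=\frac\sigma4,\qquad\mathbb E|X|^k\le e\,k!\,\sigma^k.$$

Let $Y=X+\kappa(-X)_+$. Then $|Y|\le|X|$. Since $X$ is centered, $\mathbb EY=\kappa\,\mathbb E|X|/2\ge\kappa\sigma/8$. As $\lambda\sigma\le1/2$,

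$$\mathbb Ee^{-\lambda Y}\le1-\lambda\mathbb EY+\sum_{k\ge2}\frac{\lambda^k\mathbb E|X|^k}{k!}\le1-\frac{\lambda\kappa\sigma}8+2e\lambda^2\sigma^2\le1.$$

The last step uses $16e<44$. □

### A.2 Proof of Theorem 2

*Proof.* Omit the index $t$. For the analysis, generate all $J+1$ stages of the attack, whatever the tier of the client. Let $\omega=\|v-w\|$ and

$$x_j=\langle g_j,v-w^*\rangle,\qquad x_{-1}=0,\qquad a_j=l_j-f(w^*;z)-\omega.$$

Convexity gives $\langle g_j,w-w^*\rangle\ge l_j-l(w^*,\delta_j;z)$. Since $l(w^*,\delta_j;z)\le f(w^*;z)$ and $\|g_j\|\le1$, we get $x_j\ge a_j$. By Eq. 1, $a_0\le\dots\le a_J$. The definition of $o$ gives $\langle o,v-w^*\rangle\ge\omega$.

Condition on $z$ and the attack, and average over $C$. This replaces $\mathbf 1[C\ge j]/p_j$ by $\theta_j$. Put $S_j=\sum_{i=0}^j\theta_i(x_i-x_{i-1})$. From Eq. 3, the definition of $c_j$, and $\alpha_0=0$,

$$-\mathbb E_Ch(w^*)=c_0\langle o,v-w^*\rangle+S_J+\sum_{j=1}^J\alpha_j\big[S_j-\theta_j(x_j-x_{j-1})_+\big]. \tag{5}$$

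Summation by parts and Assumption 3 give

$$S_j=\sum_{i=0}^{j-1}(\theta_i-\theta_{i+1})x_i+\theta_jx_j\ge(1-\theta_j)a_0+\theta_jx_j.$$

Moreover, $x_j-(x_j-x_{j-1})_+=\min\{x_j,x_{j-1}\}\ge a_{j-1}$ for $j\ge1$. Using $\theta_j\ge1/\Gamma$ and the monotonicity of the $a_j$, we obtain

$$S_J\ge\Big(1-\frac1\Gamma\Big)a_0+\frac{a_J}\Gamma,\qquad S_j-\theta_j(x_j-x_{j-1})_+\ge\Big(1-\frac1\Gamma\Big)a_0+\frac{a_{j-1}}\Gamma.$$

Substitute these bounds into Eq. 5. The terms $-\omega$ have total weight $1+\sum_j\alpha_j=c_0$, so the first term of Eq. 5 compensates for them. Finally, $\mathbb E[l_j-f(w^*;z)]=F_j(w)-F^*$, which is at least $-b_j$ for $j<J$. Hence

$$-\mathbb E_th(w^*)\ge\frac{F_J(w)-F^*}\Gamma-c_0\Big(1-\frac1\Gamma\Big)b_0-\frac1\Gamma\sum_{j=1}^J\alpha_jb_{j-1}.$$

Multiply by $\Gamma$ and use $c_0\le2$. □

## B Convergence

*Proof of Theorem 3.* **Step 1: the parameters.** For a scarce tier, $\rho_j\le r^2N_j<1$. The minimum in Eq. 4 is then attained by its second argument, so

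$$\frac{b_{j-1}\sqrt D+\tau}{N_j}\le r^2,\qquad\frac{\sqrt D}{N_j}\le r.$$

By Eq. 2, it follows that

$$\sum_j\alpha_j\le1,\qquad1\le c_j\le2,\qquad\sum_{j\ge1}\alpha_j\Big(b_{j-1}+\frac\tau{\sqrt D}\Big)\le r. \tag{6}$$

Also $\|\xi_j\|\le2$ for every $j$.

**Step 2: one round.** Let $\bar h_t=\sum_{j=0}^J\bar h_{t,j}$ be Eq. 3 with $v_t$ replaced by the true mean $\bar u_t$ and the vectors $\xi_j$ unchanged. Here $\bar h_{t,j}=0$ for $j>C_t$. Hölder's inequality gives

$$\log\mathbb E_{\mu_t}e^{-\eta\bar h_t}\le\frac1{J+1}\sum_{j=0}^{C_t}\log\mathbb E_{\mu_t}e^{-(J+1)\eta\bar h_{t,j}}.$$

If tier $j$ is not scarce, the exponent is centered and linear, with a coefficient vector of norm at most $4(J+1)\eta/p_j$. By (F1), this tier contributes at most $8(J+1)\eta^2/(Dp_j^2)$ to the right side.

If tier $j$ is scarce, apply Theorem 1 with

$$X=\langle\xi_j,u-\bar u_t\rangle,\qquad\lambda=\frac{(J+1)\eta c_j}{p_j},\qquad\kappa=\frac{\alpha_j}{c_j}.$$

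By (F1), $\sigma\le2/\sqrt D$. By Eq. 2, $\alpha_j=352(J+1)\eta/(p_j\sqrt D)$. Thus $44\lambda\sigma\le\alpha_jc_j/4\le\kappa\le1$, and this tier contributes at most 0.

Next, $|h_t-\bar h_t|\le6\|v_t-\bar u_t\|\sum_{j\le C_t}1/p_j$ everywhere. The tier $C_t$ is independent of $(v_t,\bar u_t)$, and $\Pr[C_t\ge j]\le p_j$. A tier that is not scarce has $1/p_j\le Nr^2$. Therefore

$$\frac1\eta\,\mathbb E\log\mathbb E_{\mu_t}e^{-\eta h_t}\le\frac{8(J+1)^2\eta Nr^2}D+\frac{6(J+1)}N=\frac r{44}+\frac{6(J+1)}N. \tag{7}$$

**Step 3: the comparator.** Let $\nu$ be the Gaussian with mean $w^*$, variance $1/(DN^2)$ on $V$, and variance $1/D$ on $V^\perp$. Then

$$\mathrm{KL}(\nu\|\mu_1)=\frac{D\|w^*\|^2}2+\frac{\dim V}2\big(N^{-2}-1+2\log N\big)\le2D\log N.$$

Telescoping the normalizing constants and applying Jensen's inequality gives

$$\sum_t\log\mathbb E_{\mu_t}e^{-\eta h_t}=\log\mathbb E_{\mu_1}e^{-\eta\sum_th_t}\ge-\eta\sum_t\mathbb E_\nu h_t-\mathrm{KL}(\nu\|\mu_1).$$

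Together with Eq. 7, this yields

$$-\frac1N\sum_t\mathbb E\,\mathbb E_\nu h_t\le704(J+1)^2r\log N+\frac r{44}+\frac{6(J+1)}N. \tag{8}$$

The $\nu$-average of each linear term in Eq. 3 equals its value at $w^*$. The $\nu$-average of $(\langle\xi_j,v_t-u\rangle)_+$ exceeds its value at $w^*$ by at most

$$\mathbb E_\nu|\langle\xi_j,u-w^*\rangle|\le\frac{\mathrm{dist}(\xi_j,V)+2/N}{\sqrt D}.$$

Using $\theta_j\le1$, Assumption 4 and $\sum_j\alpha_j\le1$, we get

$$-\mathbb Eh_t(w^*)\le-\mathbb E\,\mathbb E_\nu h_t+\frac\tau{\sqrt D}\sum_j\alpha_j+\frac2N. \tag{9}$$

**Step 4: conclusion.** Average Theorem 2 over $t$, and insert Eqs. 6, 8 and 9:

$$\mathbb EF_J(\hat w)-F^*\le2(\Gamma-1)b_0+\Gamma\Big[704(J+1)^2r\log N+\frac r{44}+r+\frac{6J+8}N\Big].$$

Since $1/N\le r$ and $\log N\ge1$, the bracket is at most $720(J+1)^2r\log N$. □

**Running time.** We count real arithmetic operations. The negative log-density of $\mu_t$ is $D\|u\|^2/2$ plus at most $N(J+1)$ terms, each a linear function plus a hinge. Their total Lipschitz constant is polynomial in $P,N,J$, because $\eta\le D$ and $p_j\ge1/N$. Hence all but an exponentially small part of the mass lies in a ball of polynomial radius, on which the log-density has a polynomial Lipschitz constant.

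Such a log-concave density can be sampled to any inverse-polynomial total variation error in polynomial time [11, 12]. By (F1), the average of $4PN^2$ exact samples has expected distance at most $1/(2N)$ from the mean. Using sufficiently accurate samples restricted to the ball increases this to at most $1/N$.

## C Lower Bounds and Finite Classes

### C.1 Proof of Theorem 4

*Proof.* We use Assouad's method [22]. Let $\mathcal U=[-1,1]^d$ with $d\ge2$. Every client has an independent, uniformly random vertex $\delta_z\in\{\pm1\}^d$. Put

$$\chi_z(\delta)=(\langle\delta_z,\delta\rangle-d+1)_+.$$

Then $0\le\chi_z\le1$ on $\mathcal U$, with $\chi_z(0)=0$ and $\chi_z(\delta_z)=1$.

**The term $R$.** Fix a tier $j$ and write $m=N_j$. Choose an integer $1\le n\le P$ and a number $q$ with $n/(2m)\le q\le1$. Set $\beta=\sqrt{n/(2mq)}\le1$, and draw a hidden vector $s\in\{\pm1\}^n$ uniformly.

With probability $1-q$, a client has zero loss. Otherwise it has a uniform index $i\le n$ and a label $y\in\{\pm1\}$ with mean $\beta s_i$, and its loss is

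$$l(w,\delta;z)=\chi_z(\delta)\,(n^{-1/2}-yw_i)_+. \tag{10}$$

Stages below $j$ return $0$, and the other stages return $\delta_z$. Tiers are independent of the data, with $\Pr[C\ge k]=p_k$.

The robust risk is $F(w)=\frac qn\sum_i\phi(s_iw_i)$, where

$$\phi(x)=\frac{1+\beta}2(n^{-1/2}-x)_++\frac{1-\beta}2(n^{-1/2}+x)_+.$$

The minimum of $\phi$ is $(1-\beta)/\sqrt n$, attained at $x=n^{-1/2}$. For $x\le0$ we have $\phi(x)\ge1/\sqrt n$. Since $s/\sqrt n$ has unit norm,

$$F^*=\frac{q(1-\beta)}{\sqrt n},\qquad F(w)-F^*\ge\frac{q\beta}{\sqrt n}\cdot\frac{|\{i:s_iw_i\le0\}|}n. \tag{11}$$

A client of tier below $j$ reveals only its tier and the zero function. Give the protocol the full data of every other client. Fix $i$ and all coordinates of $s$ except $s_i$. The two possible laws of the observations have Hellinger affinity

$$\Big(1-\frac{p_jq}n\big(1-\sqrt{1-\beta^2}\big)\Big)^N\ge1-\frac{mq\beta^2}n=\frac12.$$

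The two error probabilities of any test sum to at least half the squared affinity [22, Chapter 2]. Hence $\Pr[s_i\hat w_i\le0]\ge1/16$. By Eq. 11, some $s$ gives

$$\mathbb EF(\hat w)-F^*\ge\frac{q\beta}{16\sqrt n}=\frac1{16}\sqrt{\frac q{2m}}. \tag{12}$$

Assumptions 1 and 3 hold. Stages below $j$ have gap $F^*$, and the other stages have gap 0. Assumption 4 holds if $n\le D$ or $q\le\tau$. It remains to choose admissible values with $q\ge\rho_j/8$.

For $j=0$, take $n=q=1$. For $j\ge1$, put $A=\min\{1,\ b_{j-1}\sqrt D+D/m\}$, so that $\rho_j\le2\max\{A,\tau\}$.

- If $A\ge\tau$, take $n=\min\{D,\lfloor m\rfloor\}$ and $q=\max\{n/(2m),\ \min\{1,b_{j-1}\sqrt n\}\}$. Either $\beta=1$ or $q\le b_{j-1}\sqrt n$, so $F^*\le b_{j-1}$. If $D\le m$ then $q\ge A/3$, and otherwise $q\ge1/4$.
- If $A<\tau$, then $\tau m>1$. Take $n=\lfloor\tau m\rfloor\le P$ and $q=n/(2m)\in[\tau/4,\tau]$. Here $\beta=1$ and $F^*=0$.

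In all cases $q\ge\rho_j/8$, so Eq. 12 is at least $\frac1{64}\sqrt{\rho_j/N_j}$. Maximizing over $j$ gives $R/64$.

**The selection bias.** Use Eq. 10 with $n=1$. Stage 0 returns $0$, and every later stage returns $\delta_z$. Let $q=\min\{b_0/2,\ 1/(\Gamma+1)\}$, and let $s$ be a uniform sign. A client has label $s$ with probability $\Gamma q$, label $-s$ with probability $q$, and zero loss otherwise. For $k\ge1$, set $\theta_k=1/\Gamma$ on clients with label $s$, and $\theta_k=1$ on all others.

For each $k\ge1$ and either label, the probability of having that label and tier at least $k$ is $p_kq$. Clients of tier 0 reveal no label. Thus the observations are independent of $s$. On the other hand,

$$F(w)=2q+(\Gamma-1)q(1-sw_1).$$

Stage 0 has gap $2q\le b_0$, and the later stages are exact. Averaging over $s$, every protocol has excess risk $(\Gamma-1)q\ge\frac13\min\{1,(\Gamma-1)b_0\}$. □

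*Proof of Remark 4.* Fix $\delta\in\mathcal U$. Two vertices whose inner products with $\delta$ are both at least $d-1$ differ in at most one coordinate, so there are at most two such vertices. For every other value of $\delta_z$, the loss vanishes near $\delta$. Simulate the additional queries of the weak clients by answering zero. By a union bound, the simulated and true runs agree except with probability $Q\,2^{1-d}$. The claim follows because the excess risk is at most 2. □

### C.2 Proof of Theorem 5

*Proof.* **Upper bound.** Fix $h$. Let $d_j=l_j-l_{j-1}\ge0$ and $\mathcal E(h)=(F_J(h)-F^*)_+$. We have $0\le Z(h)\le1/p_J$ and $\mathbb EZ(h)=\mathbb E[l_0+\sum_j\theta_jd_j]$. Hence

$$\frac{F_J(h)-F^*}\Gamma-\Big(1-\frac1\Gamma\Big)b_0\le\mathbb EZ(h)-F^*\le F_J(h)-F^*. \tag{13}$$

Since $\sum_k\theta_kd_k\le1$,

$$\mathbb E(Z-l_0)^2\le2\sum_{j\le k}\frac{\mathbb E[\theta_kd_jd_k]}{p_j}\le2\sum_j\frac{F_j(h)-F_{j-1}(h)}{p_j}.$$

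Split each interval $[F_{j-1}(h),F_j(h)]$ at $F^*$. Its part below $F^*$ has length at most $b_{j-1}$. The parts above $F^*$ have total length at most $\mathcal E(h)$. It follows that $\mathbb EZ^2/N\le4(U+\mathcal E(h)/N_J)$.

By Bernstein's inequality and a union bound, with probability at least $1-\gamma$ the empirical average of every $Z(h)$ is within

$$\sqrt{8T\big(U+\mathcal E(h)/N_J\big)}+T/N_J$$

of its mean. A minimizer $h^*$ of $F$ has $\mathcal E(h^*)=0$ and $\mathbb EZ(h^*)\le F^*$. Write $\mathcal E=\mathcal E(\hat h)$, which we may assume is positive. Comparing $\hat h$ with $h^*$ and using Eq. 13 gives

$$\mathcal E\le(\Gamma-1)b_0+2\Gamma\sqrt{8TU}+\Gamma\sqrt{8T\mathcal E/N_J}+2\Gamma T/N_J.$$

The third term is at most $\mathcal E/2+4\Gamma^2T/N_J$. Rearranging proves the upper bound.

**Lower bound.** Repeat Appendix C.1 with $\mathcal H=\{\pm1\}^n$ and the loss $\chi_z(\delta)\mathbf 1[h_i\ne y]$. Now $F^*=q(1-\beta)/2$, and the excess risk is $q\beta$ times the fraction of wrong coordinates. The same testing argument gives the bound $\frac1{16}\sqrt{nq/(2N_j)}$.

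Take $q=1$ for $j=0$, and $q=\max\{n/(2N_j),b_{j-1}\}$ for $j\ge1$. These choices satisfy Assumption 2. They give lower bounds of order $\sqrt{n/N}$, $\sqrt{nb_{j-1}/N_j}$ and $n/N_J$. The selection-bias instance applies with its loss halved. The largest of these bounds is at least a constant times the expression in the theorem. □
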